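\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LL}{\mathrm{LL}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ud}{\underline{d}}

\title{Minimax Rates for the Uniform Last-Iterate Guarantee\\
in Bandits and Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The uniform last-iterate (ULI) guarantee of Liu, Li, Wang and Yang asks that, with probability $1-\delta$, the policy played in every round $t$ be at most $F(t)$ suboptimal. We determine the best possible $F$, up to absolute constants, in the three settings they study. For tabular episodic MDPs we improve their rate $\sqrt{S^3AH^5/t}\,\log(SAHt/\delta)$ to
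\[
\sqrt{\big(SAH^3\log(SAH/\delta)+H^2\log\log t\big)/t}
\]
plus a lower-order term. Every factor here is necessary for algorithms that play deterministic policies, and the cost of uniformity in time does not grow with the number of states or actions. For linear bandits with infinitely many arms we improve $\sqrt{d^3\log(dt/\delta)/t}$ to the minimax rate $\sqrt{d(d+\log(1/\delta)+\log\log t)/t}$, using a weaker oracle. This takes a number of oracle calls polynomial in $1/\delta$. For smaller budgets $N$ we show that an extra term $d\sqrt{\log(1/\delta)/(t\log N)}$ is necessary and sufficient. For $K$-armed bandits the minimax rate is $\sqrt{(K\log(K/\delta)+\log\log t)/t}$.
\end{abstract}

\section{Introduction}

Regret and PAC bounds limit the total cost of a learner's mistakes, but say nothing about when the mistakes occur. Liu et al.~\cite{liu} introduced the uniform last-iterate (ULI) guarantee to close this gap. It bounds the suboptimality of every played policy by a function that decreases with time, and it implies both uniform-PAC \cite{dann} and high-probability regret bounds. They attained rates of order $t^{-1/2}$ for multi-armed bandits, linear bandits and tabular Markov decision processes (MDPs), and proved that the exponent $1/2$ is best possible.

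This leaves the dependence on the size of the problem open. Their bounds exceed the rates suggested by regret by a factor $\sqrt d$ for linear bandits and $SH$ for MDPs. Their bounds also carry logarithms from union bounds over decisions and over time. Such logarithms can often be removed from regret bounds. But ULI forbids even one late mistake, so here some of them could be real. We therefore ask:
\begin{enumerate}
\item \emph{What is the minimax ULI rate, including its logarithmic factors?}
\item \emph{When the arm set is given by an optimization oracle, how many calls are needed to attain it?}
\end{enumerate}

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Setting & Liu et al.~\cite{liu} & This paper (upper and lower bounds)\\
\midrule
$K$ arms & $K\log(K/\delta)+K\log\log t$ & $K\log(K/\delta)+\log\log t$\\
Linear, oracle access & $d^3\log(dt/\delta)$ & $d^2+d\log(1/\delta)+d\log\log t+d^2\log(1/\delta)/\log N$\\
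Tabular MDPs & $S^3AH^5\log^2(SAHt/\delta)$ & $SAH^3\log(SAH/\delta)+H^2\log\log t$\\
\bottomrule
\end{tabular}
\caption{The order of $tF(t)^2$. Here $N$ is the oracle budget. The last row is for deterministic policies and omits a term that vanishes as $t\to\infty$.}
\end{table}

The contributions are the following.
\begin{itemize}
\item We prove lower bounds that match every term in the table (Theorem~\ref{thm:lb}). In particular, ULI needs a factor $\log K$ that PAC identification does not \cite{evendar}.
\item For $K$-armed bandits, we show that the $\log\log t$ term need not be multiplied by $K$ (Theorem~\ref{thm:mab}).
\item For linear bandits on any compact arm set, we remove the extra $\sqrt d$ from \cite[Theorem 4.2]{liu} with $\widetilde O(d^2)$ oracle calls in place of $\widetilde O(d^3)$. We also determine the trade-off between the rate and the number of calls (Theorems~\ref{thm:lin} and~\ref{thm:oracle}).
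\item For tabular MDPs, we improve \cite[Theorem 5.1]{liu} to the rate in the table (Theorem~\ref{thm:mdp}). The key step is a rule for deleting actions, under which only polynomially many of the infinitely many phases need accurate estimates.
\end{itemize}

\textbf{Related work.}
Much is known about cumulative performance. For linear bandits, expected regret $O(d\sqrt T)$ is attained by Wang~\cite{wang} with exact $G$-optimal designs, and by Gopalan~\cite{gopalan} with one unconstrained oracle call per round. The first algorithm needs the horizon and the second restarts its exploration in each stage, so neither result gives ULI. For tabular MDPs, regret $\widetilde O(\sqrt{SAH^3T})$ holds for all $T$ \cite{zcld}, and Zamir et al.~\cite{zamir} remove the logarithms from the expected regret for large $T$. Zhang et al.~\cite{batch} reach the same leading term, up to logarithms, by policy elimination in few batches.

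Several of our tools come from earlier work. Testing before eliminating, in order to make an iterated logarithm additive, is an idea of Chen and Li~\cite{chenli} for best-arm identification. Our $\log\log t$ lower bounds follow the disjoint-scales pattern of \cite{farrell,chenli}. Designs of small Gaussian width appear in \cite{katz,wagenmaker}, and \cite{gopalan} also pairs Gaussian objectives with a Gaussian comparison inequality. Hiding a far point from an oracle is a classical device in approximating diameters \cite{brieden}. For MDPs we use the two-stage structure and coverage design of \cite{batch}, exploration bonuses of order $1/n$ as in \cite{menard}, and the hard instances of \cite{domingues}.

\section{Preliminaries}

\subsection{Framework}

We use the three models of \cite{liu}. In each, $\Delta_\pi$ is the optimal value minus the value $V^\pi$ of the arm or policy $\pi$, and $\Delta_t$ is this gap for the decision of round $t$. We call $\pi$ $\eps$-optimal if $\Delta_\pi\le\eps$.

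\textbf{Multi-armed bandits.} There are $K\ge2$ arms with i.i.d.\ rewards in $[0,1]$.

\textbf{Linear bandits.} The arm set $\cA$ is a compact subset of the unit ball that spans $\R^d$. Playing $A_t$ returns $\ip{\theta,A_t}$ plus conditionally $1$-subgaussian noise. We assume $\|\theta\|\le1$ and that all gaps are at most $1$.

\textbf{Tabular episodic MDPs.} There are $S$ states, $A$ actions and $H$ steps. The rewards $r_h(s,a)\in[0,1]$ are known. The step-dependent transitions and the initial distribution are unknown. A round is one episode, played with a Markov policy.

\textbf{Notation.} Throughout, $\delta\in(0,1/16]$ and $\LL(t)=\log\log(t+15)\ge1$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $C_0$ is a sufficiently large one.

\subsection{The ULI Guarantee and Its Limits}

\begin{definition}[ULI \cite{liu}]
Let $F$ be nonincreasing with limit $0$. An algorithm has ULI function $F$ on a class of instances if $\Pr(\forall t:\Delta_t\le F(t))\ge1-\delta$ on every instance of the class.
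\end{definition}

A function that decreases only eventually can be replaced by $\sup_{s\ge t}F(s)$. The next theorem sharpens the bound $\Omega(t^{-1/2})$ of \cite[Theorem 2.6]{liu}. It allows the algorithm to choose its decisions at random.

\begin{theorem}\label{thm:lb}
Every ULI function $F$ satisfies the first bound in each item for all $t$, and the second for infinitely many $t$.
\begin{itemize}
\item[(a)] For $K$-armed Bernoulli bandits,
\[F(t)\ge c\min\{1,\sqrt{K\log(K/\delta)/t}\},\qquad F(t)\ge c\sqrt{\LL(t)/t}.\]
\item[(b)] For the class of all linear bandits in dimension $d\ge3$,
\[F(t)\ge c\min\{1,\sqrt{d(d+\log(1/\delta))/t}\},\qquad F(t)\ge c\sqrt{d\,\LL(t)/t}.\]
\item[(c)] For MDPs with $S\ge4$, $A\ge2$, $H\ge4\log_2S$, and algorithms that play deterministic policies,
\[F(t)\ge c\min\{H,\sqrt{SAH^3\log(SAH/\delta)/t}\},\qquad F(t)\ge cH\sqrt{\LL(t)/t}.\]
With stochastic policies, the first bound holds with $\log(1/\delta)$ in place of $\log(SAH/\delta)$.
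\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lb}. We call a rate minimax if each of its terms is matched in this sense.

\section{Achieving Minimax ULI in Bandits with Finite Arm-Space}\label{sec:mab}

Phased elimination runs phase $m$ at confidence level about $\delta/m^2$, and so pays $\log\log t$ once for each arm. Algorithm~\ref{alg:ve} estimates all values at a confidence level that does not depend on $m$. It acts on these estimates only after a more reliable test of two decisions confirms that the active values really differ.

We state the algorithm for a finite set of decisions with returns in $[0,H]$, so that it also serves for MDPs. It calls a routine $\textsc{Evaluate}(\Pi,\eps,\beta)$ that plays only members of $\Pi$ and meets the following requirement:
\begin{equation}\label{eq:eval}
\text{if all of $\Pi$ is $\eps$-optimal, then }\Pr\Big(\max_{\pi\in\Pi}|\hat V^\pi-V^\pi|\le\eps/16\Big)\ge1-\beta .
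\end{equation}

\begin{algorithm}[h]
\caption{Verified elimination}\label{alg:ve}
\begin{algorithmic}[1]
\STATE \textbf{Input:} decision set $\Pi_1$, range $H$, confidence $\delta$, integer $J$.
\FOR{$m=1,2,\dots$}
\STATE Set $\eps_m=2^{1-m}H$ and $\hat V=\textsc{Evaluate}(\Pi_m,\eps_m,\delta/(2J))$.
\STATE Let $\pi^+$ maximize and $\pi^-$ minimize $\hat V$ on $\Pi_m$. Play each $\lceil512(H/\eps_m)^2\log(16m^2/\delta)\rceil$ times.
\STATE The test \emph{passes} if the average return of $\pi^+$ exceeds that of $\pi^-$ by more than $\eps_m/8$.
\STATE If it passes, set $\Pi_m'=\{\pi\in\Pi_m:\hat V^{\pi^+}-\hat V^\pi\le3\eps_m/8\}$. Otherwise set $\Pi_m'=\Pi_m$.
\STATE For bandits, set $\Pi_{m+1}=\Pi_m'$. For MDPs, obtain $\Pi_{m+1}$ by the deletion rule of Section~\ref{sec:mdp}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For bandits we take $H=1$ and $J=4K$. \textsc{Evaluate} averages $\lceil128\eps^{-2}\log(2K/\beta)\rceil$ fresh rewards of each active arm, which gives \eqref{eq:eval} by Hoeffding's inequality.

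\begin{theorem}\label{thm:mab}
For $K$-armed bandits, Algorithm~\ref{alg:ve} has a ULI function $F(t)\le C\sqrt{(K\log(K/\delta)+\LL(t))/t}$.
\end{theorem}

The proof, in Appendix~\ref{app:mab}, shows that the estimates matter only in \emph{critical} phases, namely those with
\[\eps_m/16<\max_{\pi\in\Pi_m}\Delta_\pi\le\eps_m .\]
The input $J$ is an upper bound on the number of such phases.

\section{Achieving Minimax ULI for Linear Bandits in Large Arm-Space}\label{sec:lin}

We access $\cA$ through an oracle that maximizes a linear function over the intersection of $\cA$ with one closed halfspace. The oracle of \cite{liu} handles $O(d)$ linear constraints. Let $\kappa=\min\{d,\log(3|\cA|)\}$. If $|\cA|$ is infinite or unknown, take $\kappa=d$.

\subsection{Main Algorithm and Main Results}

\textbf{High-level idea.} A barycentric spanner can leave some arms with prediction variance $d$ times larger than under an optimal design. This is the source of the extra $\sqrt d$ in \cite{liu}. Finding the worst such arm is a quadratic problem, which the oracle does not solve. We search for these arms with random Gaussian objectives instead. If many searches fail, then the remaining high-variance arms are rarely exposed by Gaussian noise, and a comparison inequality bounds their effect on the least-squares error.

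\textbf{Design routine.} For a distribution $\lambda$ on arms, write $V=\sum_a\lambda(a)aa^\top$. The routine $\textsc{Design}(X,q,L)$ works in the span of $X$, of dimension $r$. If $r=0$, it returns the point mass at $0$. Otherwise it starts from the uniform distribution on a $2$-approximate barycentric spanner of $X$, that is, a basis in $X$ in which every point of $X$ has coefficients in $[-2,2]$. It then repeats the following trial:
\begin{quote}
Draw $\xi\sim\mathcal N(0,V^{-1})$ and find $a\in\arg\max_X|\ip{\xi,\cdot}|$ with two oracle calls. If $\|a\|_{V^{-1}}^2>4r$, update $\lambda\gets(1-\frac1{2r})\lambda+\frac1{2r}\mathbf 1_a$.
\end{quote}
It returns $\lambda$ after $M=\lceil8e^q(L+\log D)\rceil$ consecutive trials without an update, where $D=1+r\log_{3/2}(4r)$.

\begin{algorithm}[h]
\caption{Phased elimination with randomized designs}\label{alg:lin}
\begin{algorithmic}[1]
\STATE \textbf{Input:} confidence $\delta$, budget parameter $N\ge3$. Set $\cA_1=\cA$.
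\FOR{$m=1,2,\dots$}
\STATE Set $\eps_m=2^{2-m}$, $L_m=\log(8m^2/\delta)$, $q_m=\min\{L_m,\log(Nm)\}$, $T_m=C_0\,dL_m(1+\kappa/q_m)/\eps_m^2$.
\STATE Let $\lambda=\textsc{Design}(\cA_m,q_m,L_m)$. Play each arm $a$ in its support $\lceil T_m\lambda(a)\rceil$ times.
\STATE Let $\hat\theta_m$ be the least-squares estimate from these plays, in the span of $\cA_m$.
\STATE By the ellipsoid method, find $w$ with $\max_{a\in\cA_j}|\ip{w-\hat\theta_j,a}|\le\eps_j/48$ for all $j\le m$. If $C_0d^2m$ iterations do not suffice, take $w=0$.
\STATE Set $\cA_{m+1}=\{a\in\cA:\ip{w,a}\ge\max_{b\in\cA}\ip{w,b}-3\eps_m/8\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The vector $w$ reconciles all earlier estimates, so that one halfspace describes each active set.

\begin{theorem}\label{thm:lin}
Algorithm~\ref{alg:lin} has a ULI function
\[
F(t)\le C\sqrt{\frac dt\Big(\kappa+\log\frac1\delta+\LL(t)+\frac{\kappa\log(1/\delta)}{\log N}\Big)} .
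\]
Up to round $t$, it makes at most $(d^2+Nd)\,\mathrm{polylog}(dt/\delta)$ oracle calls in total.
\end{theorem}

With $N=3$ the rate is at most $C\sqrt{(d^2\log(1/\delta)+d\,\LL(t))/t}$. With $N=1/\delta$ and $\kappa=d$ it matches Theorem~\ref{thm:lb}(b).

\subsection{Lower Bound for Oracle-Based Algorithms}

The last term of Theorem~\ref{thm:lin} cannot be removed, even with an oracle stronger than that of \cite{liu}.

\begin{theorem}\label{thm:oracle}
Let $d\ge3$. Suppose an algorithm accesses $\cA$ only through an oracle that, given $u$ and a closed convex set $Q$, returns a maximizer of $\ip{u,\cdot}$ on $\cA\cap Q$ or reports that this set is empty. Suppose it has ULI function $F$ for every instance and every such oracle, and makes at most $N\ge1$ calls up to round $t$. Then
\[F(t)\ge c\min\Big\{1,\ d\sqrt{\frac{\log(1/\delta)}{t\log(2N)}}\Big\}.\]
\end{theorem}

For $N\ge d\log(t/\delta)$, the logarithm of the number of calls in Theorem~\ref{thm:lin} is $O(\log N)$, so the two theorems match for $\kappa=d$. Both are proved in Appendix~\ref{app:lin}.

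\section{Achieving Minimax ULI in Tabular Episodic MDPs}\label{sec:mdp}

We assume a fixed initial state. This loses nothing, because one can prepend a step with zero reward that draws the initial state. Call $x=(h,s,a)$ a \emph{cell}, and let $n=SAH$. A deterministic policy $\pi$ \emph{uses} $x$ if $\pi_h(s)=a$. We run Algorithm~\ref{alg:ve} on the set $\Pi_1$ of all deterministic policies, with
\[g=\lceil\log_2(8S)\rceil,\qquad W=2+Hg,\qquad J=(n+1)(W+1).\]

\textbf{High-level idea.} Treating policies as arms bounds the number of critical phases only by $4A^{SH}$, which would put a factor $SH$ back into the confidence term. We therefore delete single cells as well as policies. The rule below is designed so that every critical phase is followed, within $W$ phases, by the deletion of a cell. This can happen only $n$ times.

\textbf{Deletion rule.} Let $\cB_1$ be the set of all cells. Obtain $\cB_{m+1}$ from $\cB_m$ by deleting every cell $x=(h,s,a)$ with the following property:
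\begin{quote}
there is $\pi\in\Pi_m'$ such that no policy in $\Pi_m$ both agrees with $\pi$ on steps $1,\dots,h-1$ and uses $x$.
\end{quote}
Let $\Pi_{m+1}$ consist of the policies in $\Pi_m'$ that use only cells of $\cB_{m+1}$. This set can be empty only on the failure event, and in that case we play arbitrarily.

\textbf{Evaluation.} It remains to meet \eqref{eq:eval} with a leading cost that contains no logarithm of $1/\eps$, not even an iterated one. Given visit counts $N_x$, let $\hat P$ be the empirical transition model, arbitrary at unvisited cells. Let $\hat\E_\pi$ denote expectation over the trajectory $(x_1,\dots,x_H)$ of $\pi$ in this model. Set
\begin{gather*}
\iota=\log\frac{16n}\beta,\qquad
T=\Big\lceil C_0\Big(\frac{nH^2\iota}{\eps^2}+\frac{S^3AH^3(\iota+\log(H/\eps))^2}{\eps}\Big)\Big\rceil,\qquad
\bar\iota=\iota+\log(2T+1),\\
\Lambda=4(S+1)\bar\iota,\qquad \zeta=\frac{216\,n\Lambda\bar\iota}T,\qquad \rho=\frac{32\iota}T,\qquad
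f=\min\Big\{1,\sum_{h=1}^H\frac{\Lambda}{N_{x_h}}\Big\},
\end{gather*}
where $\Lambda/0=\infty$.

\begin{algorithm}[h]
\caption{$\textsc{Evaluate}(\Pi,\eps,\beta)$ for MDPs}\label{alg:eval}
\begin{algorithmic}[1]
\STATE Start with no data. For $T$ episodes, play a policy in $\arg\max_{\pi\in\Pi}\hat\E_\pi f$ and update the counts.
\STATE Let $\hat d^\pi(x)$ be the probability that $\pi$ visits $x$ in the resulting model. Set $\ud^\pi(x)=\hat d^\pi(x)\mathbf 1\{\hat d^\pi(x)\ge4\zeta\}$.
\STATE Choose a distribution $\lambda$ on $\Pi$ that maximizes $\sum_x\log(\nu_x+\rho)$, where $\nu_x=\sum_\pi\lambda(\pi)\ud^\pi(x)$.
\STATE Play $T$ policies drawn independently from $\lambda$.
\STATE \textbf{Return} the values $\hat V^\pi$ in the empirical model of all $2T$ episodes.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mdp}
For tabular episodic MDPs, Algorithm~\ref{alg:ve} plays only deterministic policies and has a ULI function
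\[
F(t)\le C\sqrt{\frac{SAH^3\log(SAH/\delta)+H^2\LL(t)}{t}}+C\,\frac{S^3AH^3\log^2(SAHt/\delta)}{t}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:mdp}. Wherever the bound of \cite[Theorem 5.1]{liu} is below the trivial value $H$, ours is smaller by a factor of order at least $H$. Once $t\ge S^5AH^3\log^4(SAHt/\delta)$, the first term dominates. The gain is then of order at least $SH$, and the rate matches Theorem~\ref{thm:lb}(c). Like the algorithm of \cite{liu}, ours enumerates policies and does not run in polynomial time.

\section{Conclusions and Future Work}

We have found the minimax ULI rate in three models. In bandits and in MDPs with deterministic policies, the union bound over actions is necessary, but the cost of uniformity in time is paid only once. With infinitely many arms, that cost is paid once per dimension. Some questions are not settled here.
\begin{itemize}
\item Can the exact rate of Theorem~\ref{thm:mdp} be attained in polynomial time, or without the lower-order term?
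\item With stochastic policies, our lower bound matches the term $SAH^3\log(SAH/\delta)$ when $\delta\le1/(SAH)$. Can such policies avoid $\log(SAH)$ and $\log\log t$ in general?
\item Does Theorem~\ref{thm:lin} hold on nonconvex arm sets with an unconstrained oracle?
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

By data processing, $\KL(P\|Q)\ge P(E)\log(1/Q(E))-\log2$ for every event $E$. Hence
\begin{equation}\label{eq:com}
P(E)\ge\tfrac12\quad\Longrightarrow\quad Q(E)\ge\tfrac14e^{-2\KL(P\|Q)} .
\end{equation}
Applying this to joint laws shows that it also holds when $P(E)$, $Q(E)$ and the divergence are each averaged over a random index. For $\gamma\le1/4$, the divergence between Bernoulli laws with means $1/2$ and $1/2\pm\gamma$ is at most $4\gamma^2$ in either order.

\subsection{Multi-armed bandits}

Let $M_x$ be the total number of plays of arm $x$. The event $\{M_x\le s\}$ depends on the rewards of $x$ only through the first $s$ of them.

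\begin{lemma}\label{lem:forever}
If arm $x$ is optimal and has mean $1/2$, then $\Pr(M_x<\infty)\le\delta$.
\end{lemma}
\begin{proof}
Raise the mean of $x$ by $\eta>0$. Now $x$ is the only optimal arm, so $M_x\le s$ violates the guarantee, because $F\to0$. Thus $\Pr(M_x\le s)\le\delta+s\eta$ in the original instance. Let $\eta\to0$ and then $s\to\infty$.
\end{proof}

\textbf{The first bound.} Suppose $F(t)<\gamma\le1/4$. For $B\subseteq[K-1]$, let $P_B$ be the law of the run when the arms in $B$ have mean $1/2-\gamma$ and the others have mean $1/2$. For $x\in[K-1]\setminus B$, let $E_{B,x}$ be the event that some arm of $B\cup\{x\}$ is played from round $t$ on, and that the first such arm is $x$. The guarantee and Lemma~\ref{lem:forever} give $P_B(E_{B,x})\ge1-2\delta$.

Let $Q$ be like $P_B$, except that $x$ has mean $1/2-\gamma$ in the rounds before $t$. The runs under $Q$ and $P_{B\cup\{x\}}$ can be coupled until $x$ is chosen in a round $\ge t$. So they give $E_{B,x}$ the same probability. Let $n_{B,x}$ be the expected number of plays of $x$ before round $t$ under $P_B$. By \eqref{eq:com},
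\[P_{B\cup\{x\}}(E_{B,x})\ge\tfrac14e^{-8\gamma^2n_{B,x}}.\]
For a fixed set $B'$, the events $E_{B'\setminus\{x\},x}$ with $x\in B'$ are disjoint, and each violates the guarantee under $P_{B'}$. Averaging over $B'\subseteq[K-1]$ gives
\[
\delta\ge2^{-(K-1)}\sum_B\sum_{x\in[K-1]\setminus B}\tfrac14e^{-8\gamma^2n_{B,x}}\ge\frac{K-1}8\exp\Big(-\frac{16\gamma^2t}{K-1}\Big).
\]
The last step is Jensen's inequality: the pairs $(B,x)$ have total weight $(K-1)/2$, and $\sum_xn_{B,x}\le t$. Since $K/\delta\ge32$, we have $\log\frac{K-1}{8\delta}\ge\frac15\log\frac K\delta$. Therefore $\gamma^2\ge K\log(K/\delta)/(160t)$, which proves the bound.

\textbf{The second bound.} Let $t_j=2^{j^2}$ and $\gamma_j=\sqrt{\LL(t_j)/(16t_j)}$. Suppose $F(t_j)<\gamma_j$ for all large $j$. Under $P_0$ let all means be $1/2$, and under $P_j$ lower the mean of arm $1$ by $\gamma_j$. Then $P_j(M_1\le t_j)\ge1-\delta$. By Lemma~\ref{lem:forever} and Pinsker's inequality,
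\[P_j(M_1\le t_{j-1})\le\delta+\sqrt{2t_{j-1}\gamma_j^2}=\delta+o(1).\]
For large $j$, \eqref{eq:com} now gives $P_0(t_{j-1}<M_1\le t_j)\ge\frac14e^{-\LL(t_j)/2}\ge1/(4j)$. These events are disjoint and the series diverges, a contradiction.

\subsection{Linear bandits}

The noise is standard Gaussian. For the first two terms, $\cA$ is the unit ball.

\textbf{The term $d\log(1/\delta)$.} Suppose $F(t)<\gamma\le1/2$. Compare $\theta=0$ with $\theta=\gamma v$, for a uniform unit vector $v$. The event $\ip{v,A_t}\le0$ has average probability at least $1/2$ in the first case, and violates the guarantee in the second. The average divergence is at most $t\gamma^2/(2d)$. By \eqref{eq:com}, $\gamma^2\ge d\log(1/(4\delta))/t$.

\textbf{The term $d^2$.} This is Assouad's argument. By monotonicity we may assume $t\ge d^2$. Let $\theta=\gamma\sigma$, with $\sigma$ uniform in $\{\pm1\}^d$ and $\gamma=\frac12\sqrt{d/t}$. Flipping a uniformly chosen coordinate of $\sigma$ gives average divergence at most $2\gamma^2t/d$, and so average total variation at most $1/2$. Hence the fraction of coordinates with $\sigma_iA_{t,i}\le0$ has mean at least $1/4$. For some $\sigma$, this fraction is at least $1/8$ with probability at least $1/7>\delta$. On that event,
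\[\Delta_t\ge\tfrac12\gamma\sqrt d\,\|A_t-\sigma/\sqrt d\|^2\ge d/(32\sqrt t).\]

\textbf{The term $d\,\LL(t)$.} Let $k=d-2$. Take the arms $\frac12(x,\|x\|^2,1)$, for $x$ in the unit ball of $\R^k$. For $\omega=(z,b)\in\R^{k+1}$ with $\|\omega\|\le1/2$, take $\theta=\frac12(2z,-1,b-\|z\|^2)$. This is a valid instance, in which arm $x$ has mean $(b-\|x-z\|^2)/4$ and gap $\|x-z\|^2/4$. Let $P_\omega$ be its law. Let $\tau_\omega$ be the first round $s$ with $\|x_s-z\|^2/4>F(s)$. With $t_j=2^{j^2}$, put $p_j(\omega)=P_\omega(t_{j-1}<\tau_\omega\le t_j)$. The guarantee says that
\begin{equation}\label{eq:sum}
\textstyle\sum_jp_j(\omega)\le\delta .
\end{equation}

Suppose $F(t)\le G(t):=\sqrt{k\,\LL(t)/(152t)}$ for all large $t$. Then $\sum_{s\le t}F(s)\le3tG(t)$ for large $t$. Fix $\|\omega\|\le1/4$ and a large $j$. Let $\rho=5\sqrt{G(t_j)}$ and $\omega_i=\omega+(\rho e_i,\rho^2)$ for $i\in[k]$, so that $\|\omega_i\|\le1/2$. The means of arm $x$ under $\omega_i$ and $\omega$ differ by $\rho\ip{e_i,x-z}/2$.

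Stop the history just after the arm of round $\min\{\tau_\omega,t\}$ is chosen. For the stopped history,
\[
\frac1k\sum_i\KL(P_\omega\|P_{\omega_i})\le\frac{\rho^2}{2k}\sum_{s\le t}F(s)\le\frac{38\,tG(t)G(t_j)}k .
\]
The right side is $\LL(t_j)/4$ at $t=t_j$, and tends to $0$ at $t=t_{j-1}$. By Pinsker's inequality at $t_{j-1}$, the average of $P_\omega(\tau_{\omega_i}\le t_{j-1}<\tau_\omega)$ over $i$ is at most $\delta+o(1)$, uniformly in $\omega$. So the events $E_i=\{\tau_\omega>t_j,\ \tau_{\omega_i}>t_{j-1}\}$ have average $P_\omega$-probability at least $1/2$.

Since $\rho>4\sqrt{F(t_j)}$, no arm is $F(t_j)$-optimal for both $\omega$ and $\omega_i$. Thus $E_i$ implies $t_{j-1}<\tau_{\omega_i}\le t_j$, and \eqref{eq:com} gives $\frac1k\sum_ip_j(\omega_i)\ge1/(4j)$. Each map $\omega\mapsto\omega_i$ is a translation, so integrating over $\omega$ yields
\[\int_{\|\omega\|\le1/2}p_j(\omega)\,d\omega\ge\frac{\mathrm{vol}\{\|\omega\|\le1/4\}}{4j}\]
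for all large $j$. Summing over $j$ contradicts \eqref{eq:sum}.

\subsection{Tabular MDPs}

We embed a bandit as in \cite{domingues}. Take a waiting state, two absorbing states called good and bad, and a binary tree of the largest depth $k$ with $2^{k+1}-1\le S-3$. Then $S/8\le2^k\le S/2$. Any other states are unreachable.

The learner starts in the waiting state. It moves to the root at a step $h\le\lfloor H/4\rfloor$ of its choice, and is forced to move at the last such step. It then walks deterministically to a leaf of its choice. Its action at the leaf leads to the good state with a probability that depends on $h$, the leaf and the action, and otherwise to the bad state. Absorption occurs by step $h+k+2\le\lfloor H/2\rfloor+1$. The reward is $1$ in the good state from step $\lfloor H/2\rfloor+1$ on, and $0$ otherwise.

A deterministic policy selects exactly one of $K=\lfloor H/4\rfloor2^kA\ge SAH/64$ triples, and the episode reveals one Bernoulli sample of that triple. This is a $K$-armed bandit with gaps multiplied by $\lceil H/2\rceil$. So (a) implies both bounds in (c).

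A stochastic policy selects a distribution $p_t$ on the triples. Suppose $F(t)<H\gamma/4$ with $\gamma\le1/4$. Compare the instance with all means $1/2$ to the one in which a uniformly chosen triple $x$ has mean $1/2+\gamma$. The event $p_t(x)\le1/2$ has average probability at least $1/2$ in the first, and violates the guarantee in the second. By \eqref{eq:com}, $\delta\ge\frac14e^{-8\gamma^2t/K}$, which gives the last claim. \qed

\section{Omitted Details of Section~\ref{sec:mab}}\label{app:mab}

The following event and lemmas are also used later.

Let $\mathcal E$ be the event that, in Algorithm~\ref{alg:ve}, both test averages of every phase $m$ are within $\eps_m/32$ of their means, and \textsc{Evaluate} is accurate to $\eps_m/16$ in each of the first $J$ critical phases. By Hoeffding's inequality, the first part fails with probability at most $\sum_m\delta/(4m^2)\le\delta/2$. Whether a phase is critical is determined before it starts. So by \eqref{eq:eval} the second part fails with probability at most $J\cdot\delta/(2J)$. Thus $\Pr(\mathcal E)\ge1-\delta$.

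\begin{lemma}\label{lem:phase}
Suppose that $\mathcal E$ holds and at most $J$ of the phases $1,\dots,m$ are critical. Suppose that $\Pi_m$ contains an optimal decision and only $\eps_m$-optimal ones. Then
\[\{\pi\in\Pi_m:\Delta_\pi\le\eps_{m+2}\}\subseteq\Pi_m'\subseteq\{\pi\in\Pi_m:\Delta_\pi\le\eps_{m+1}\}.\]
\end{lemma}
\begin{proof}
If the test passes, then $V^{\pi^+}-V^{\pi^-}>\eps_m/16$. So the phase is critical and the estimates are accurate. Hence $\hat V^{\pi^+}-\hat V^\pi$ is within $\eps_m/8$ of $\Delta_\pi$, which gives both inclusions.

If the test does not pass, we must show that all of $\Pi_m$ is $\eps_m/2$-optimal. If not, the phase is again critical and the estimates are accurate. Then $\hat V^{\pi^+}-\hat V^{\pi^-}>3\eps_m/8$, so $V^{\pi^+}-V^{\pi^-}>\eps_m/4$. The test would then pass, a contradiction.
\end{proof}

\begin{lemma}\label{lem:time}
Let $\eps_{m+1}=\eps_m/2$. Suppose phase $m$ lasts between $2^m$ and $a_m/\eps_m^2+b_m/\eps_m$ rounds, with $a_m,b_m\ge0$ nondecreasing. If round $t$ lies in phase $m$, then $m\le1+\log_2t$ and $\eps_m\le2\sqrt{a_m/t}+4b_m/t$.
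\end{lemma}
\begin{proof}
We have $2^{m-1}\le t\le2a_m/\eps_m^2+2b_m/\eps_m$. One of the last two terms is at least $t/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mab}]
The gap of an arm lies in $(\eps_m/16,\eps_m]$ for at most four values of $m$. So there are at most $4K=J$ critical phases. On $\mathcal E$, Lemma~\ref{lem:phase} shows by induction that $\Pi_m$ contains an optimal arm and only $\eps_m$-optimal arms. Apply Lemma~\ref{lem:time} with $a_m=C(K\log(K/\delta)+\log m)$ and $b_m=0$.
\end{proof}

\section{Omitted Details of Section~\ref{sec:lin}}\label{app:lin}

\subsection{The design routine}

We use two known results. First, a $2$-approximate barycentric spanner of a compact set spanning $\R^r$ can be found with $O(r^2\log(2r))$ linear optimization calls \cite{ak}. The second is Talagrand's comparison inequality; see \cite[Theorem 4.1]{lmpv}. Let $Z\subset\R^r$ be bounded, let $g$ be standard Gaussian, and let $Y$ satisfy $\E e^{\ip{u,Y}}\le e^{\|u\|^2/2}$ for all $u$. Then, with probability at least $1-e^{-L}$,
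\begin{equation}\label{eq:tal}
\sup_{z\in Z}|\ip{Y,z}|\le C\Big(\E\sup_{z\in Z}|\ip{g,z}|+\sqrt L\sup_{z\in Z}\|z\|\Big).
\end{equation}

\begin{lemma}\label{lem:design}
Let $X\subseteq\cA$ be nonempty and compact, and let $1\le q\le L$. The routine $\textsc{Design}(X,q,L)$ makes $O(d^2\log(2d)+DM)$ optimization calls over $X$, and its output $\lambda$ has support size $O(d\kappa)$. If each $a$ is played $\lceil T\lambda(a)\rceil$ times, then with probability at least $1-2e^{-L}$ the least-squares estimate satisfies
\[\max_{a\in X}|\ip{\hat\theta-\theta,a}|\le C\sqrt{dL(1+\kappa/q)/T}.\]
\end{lemma}
\begin{proof}
\textbf{Step 1: number of updates.} To find the span, maximize $\pm\ip{u,\cdot}$ for each $u$ in a basis of the orthogonal complement of the arms found so far, and repeat while a new direction appears. This takes $O(d^2)$ calls. The case $r=0$ is trivial.

The initial matrix $V_0$ satisfies $\|a\|^2_{V_0^{-1}}\le4r^2$ on $X$. By the AM--GM inequality, every design has $\det V/\det V_0\le(\mathrm{tr}(V_0^{-1}V)/r)^r\le(4r)^r$. An update multiplies $\det V$ by
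\[\Big(1-\frac1{2r}\Big)^r\Big(1+\frac{\|a\|_{V^{-1}}^2}{2r-1}\Big)\ge\frac32 .\]
So at most $D$ designs are visited. This bounds the number of calls. The support has size at most $r+D=O(d\kappa)$, since $|\cA|\ge d$.

\textbf{Step 2: the final design.} Suppose a trial updates a given design with probability more than $e^{-q}/8$. Then this design survives $M$ trials with probability at most $e^{-L}/D$. So, with probability at least $1-e^{-L}$, the final design has update probability at most $e^{-q}/8$. Fix such a design.

Let $Z=V^{-1/2}X$ and $\phi(g)=\max_{z\in Z}|\ip{g,z}|$. Let $\phi_0(g)$ be the same maximum over the points with $\|z\|\le2\sqrt r$. Then $\Pr(\phi\ne\phi_0)\le e^{-q}/8$. The function $\phi_0$ is $2\sqrt r$-Lipschitz, and
\[\E\phi_0\le2\sqrt r\min\{\sqrt r,\sqrt{2\log(2|X|)}\}\le2\sqrt{2r\kappa}.\]
Gaussian concentration therefore gives
\[\Pr(\phi>R)\le e^{-q}/4,\qquad\text{where } R=2\sqrt{2r}\big(\sqrt\kappa+\sqrt{q+\log8}\big).\]
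On the other hand, $\Pr(|g_1|>\sqrt q)\ge\sqrt{2/\pi}\,e^{-(\sqrt q+1)^2/2}>e^{-q}/4$. Comparing the two bounds at a longest point of $Z$ shows that $\sigma:=\max_Z\|z\|\le R/\sqrt q$. Since $\phi$ is $\sigma$-Lipschitz, its variance is at most $\sigma^2$. Chebyshev's inequality then gives $\E\phi\le R+2\sigma\le3R$.

\textbf{Step 3: the estimation error.} The arms are fixed before their rewards are seen, and $U=\sum_sA_sA_s^\top\succeq TV$ on the span of $X$. With $\eta_s$ denoting the noise, the vector $Y=\sqrt T\,V^{1/2}U^{-1}\sum_sA_s\eta_s$ therefore meets the hypothesis of \eqref{eq:tal}. For $a\in X$ we have $\ip{\hat\theta-\theta,a}=\ip{Y,V^{-1/2}a}/\sqrt T$. By Step 2, the right side of \eqref{eq:tal} is at most $CR\sqrt{L/q}\le C\sqrt{dL(1+\kappa/q)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lin}}

By Lemma~\ref{lem:design} and the choice of $T_m$, with probability at least $1-\sum_m2e^{-L_m}\ge1-\delta$,
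\[\max_{a\in\cA_m}|\ip{\hat\theta_m-\theta,a}|\le\eps_m/96\quad\text{for all }m.\]
On this event we prove by induction that
\begin{equation}\label{eq:sand}
\{a\in\cA:\Delta_a\le\eps_{m+1}\}\subseteq\cA_m\subseteq\{a\in\cA:\Delta_a\le\eps_m\}.
\end{equation}
This is clear for $m=1$. Assume it up to $m$.

The constraints on $w$ define a convex set, and $2m$ oracle calls either confirm membership or give a separating hyperplane. The set contains the ball of radius $\eps_m/96$ around $\theta$. So the ellipsoid method, started from the ball of radius $2$, finds a feasible $w$ in $O(d^2m)$ iterations.

Given $a\in\cA$, take the largest $j\le m$ with $\Delta_a\le\eps_{j+1}$. It exists because $\eps_2=1$. Then $a\in\cA_j$, so $|\ip{w-\theta,a}|\le\eps_j/32$. If $j<m$, then $\eps_j<4\Delta_a$. Hence
\[|\ip{w-\theta,a}|\le\max\{\eps_m/32,\ \Delta_a/8\}\quad\text{for every }a\in\cA .\]
In particular, $v=\max_{\cA}\ip{w,\cdot}$ is within $\eps_m/32$ of the optimal value. If $\Delta_a\le\eps_m/4$, then $v-\ip{w,a}\le5\eps_m/16$, so $a\in\cA_{m+1}$. If $\Delta_a>\eps_m/2$, then $v-\ip{w,a}\ge\frac78\Delta_a-\eps_m/32>3\eps_m/8$, so $a\notin\cA_{m+1}$. This proves \eqref{eq:sand}.

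We have $1\le L_m/q_m\le3+\log(8/\delta)/\log N$. Rounding adds $O(d\kappa)=O(T_m)$ plays to phase $m$. So Lemma~\ref{lem:time} applies with $b_m=0$ and $a_m=Cd(\kappa+L_m+\kappa\log(1/\delta)/\log N)$, which gives the rate. Phase $m$ makes
\[O\big(d^2\log(2d)+d^2m^2+Nmd\log(2d)\log(dm/\delta)\big)\]
calls, and at most $1+\log_2t$ phases begin by round $t$. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

If $d<8\log(2N)$, the claim follows from Theorem~\ref{thm:lb}(b). Otherwise let $\cA_0$ be the centered ball of radius $\rho=\sqrt{2\log(2N)/d}\le1/2$, and fix an oracle for it. For a unit vector $v$, let $\cA_v=\cA_0\cup\{v\}$. The noise is standard Gaussian.

The answer to a query $(u,Q)$ for $\cA_0$ remains valid for $\cA_v$ unless $v$ lies in
\[Q'=\Big\{y\in Q:\ip{u,y}>\max_{Q\cap\cA_0}\ip{u,\cdot}\Big\},\qquad\text{where }\max\emptyset=-\infty .\]
In that case we say that the query \emph{exposes} $v$. Let the oracle for $\cA_v$ return $v$ when it is exposed, and copy the oracle for $\cA_0$ otherwise. The set $Q'$ is convex and disjoint from $\cA_0$, so it lies in a halfspace $\{y:\ip{z,y}\ge\rho\}$ with $\|z\|=1$. By the standard bound on spherical caps, a fixed query exposes a uniform $v$ with probability at most $e^{-d\rho^2/2}=1/(2N)$.

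Suppose $F(t)<\gamma/2$ with $\gamma\le1/2$. Let $E_v$ be the event that no query up to round $t$ exposes $v$. Let $P_0$ and $P_v$ be the laws of the run on $\cA_0$ with $\theta=0$ and $\theta=\gamma v$. Under $P_0$ the queries do not depend on $v$, so $P_0(E_v)$ has average at least $1/2$.

On $E_v$, the run under $P_v$ coincides up to round $t$ with the run on the instance $(\cA_v,\gamma v)$, and it plays arms of $\cA_0$. In that instance, these arms have gap at least $\gamma/2$. Hence $P_v(E_v)\le\delta$. The average of $\KL(P_0\|P_v)$ over $v$ is at most $t\gamma^2\rho^2/(2d)=t\gamma^2\log(2N)/d^2$. By \eqref{eq:com},
\[\gamma^2\ge\frac{d^2\log(1/(4\delta))}{2t\log(2N)},\]
which proves the theorem. \qed

\section{Omitted Details of Section~\ref{sec:mdp}}\label{app:mdp}

For a cell $x=(h,s,a)$, let $P_x$ be its transition law and let $\gap(x)=V_h^\star(s)-Q_h^\star(s,a)\in[0,H]$. Let $d^\pi(x)$ be the probability that $\pi$ visits $x$. The performance difference identity states that $\Delta_\pi=\sum_xd^\pi(x)\gap(x)$.

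\subsection{Proof of Theorem~\ref{thm:mdp}}

The following proposition is proved in Appendices~\ref{app:event}--\ref{app:prop}.

\begin{proposition}\label{prop:eval}
For $0<\eps\le H$ and $\beta\in(0,1)$, Algorithm~\ref{alg:eval} satisfies \eqref{eq:eval}.
\end{proposition}

Thus $\Pr(\mathcal E)\ge1-\delta$, and we work on $\mathcal E$. Fix a policy $\pi^\star$ that uses only cells of gap zero. Write $\pi\sqsubset\cB$ if $\pi$ uses only cells of $\cB$. Let $\pi^{[h]}$ follow $\pi$ before step $h$ and $\pi^\star$ from step $h$ on. By the performance difference identity,
\begin{equation}\label{eq:hybrid}
\Delta_{\pi^{[1]}}=0,\qquad
\Delta_{\pi^{[h+1]}}-\Delta_{\pi^{[h]}}=\sum_sd^\pi(h,s,\pi_h(s))\,\gap(h,s,\pi_h(s))\ge0,\qquad \pi^{[H+1]}=\pi .
\end{equation}
We prove the following two statements for all $m$:
\begin{align}
&\pi^\star\sqsubset\cB_m,\qquad\{\pi\sqsubset\cB_m:\Delta_\pi\le\eps_{m+1}\}\subseteq\Pi_m\subseteq\{\pi\sqsubset\cB_m:\Delta_\pi\le\eps_m\},\tag{$\mathrm I_m$}\\
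&\{\pi\sqsubset\cB_m:\Delta_\pi\le\eps_{m+2}\}\subseteq\Pi'_m\subseteq\{\pi\sqsubset\cB_m:\Delta_\pi\le\eps_{m+1}\}.\tag{$\mathrm I'_m$}
\end{align}

\begin{lemma}[Deletion is safe]\label{lem:safe}
$(\mathrm I_m)$ and $(\mathrm I'_m)$ imply $(\mathrm I_{m+1})$.
\end{lemma}
\begin{proof}
Let $x$ be a cell that $\pi^\star$ uses at step $h$, and let $\pi\in\Pi_m'$. Then $\pi^{[h]}\sqsubset\cB_m$ and $\Delta_{\pi^{[h]}}\le\Delta_\pi\le\eps_{m+1}$, so $\pi^{[h]}\in\Pi_m$. This policy agrees with $\pi$ before step $h$ and uses $x$. Hence $x$ is not deleted. The two inclusions follow from $(\mathrm I'_m)$ and the definition of $\Pi_{m+1}$.
\end{proof}

\begin{lemma}[Critical phases force deletions]\label{lem:progress}
Suppose phase $i$ is critical, and $(\mathrm I_j)$ and $(\mathrm I'_j)$ hold for $i\le j\le i+W$. Then a cell is deleted in one of the phases $i,\dots,i+W$.
\end{lemma}
\begin{proof}
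Take $\pi\in\Pi_i$ with $\Delta_\pi>\eps_{i+4}$, and set $\vartheta_h=\eps_{i+4+(H+1-h)g}$. We have $\Delta_{\pi^{[1]}}\le\vartheta_1$ and $\Delta_{\pi^{[H+1]}}>\vartheta_{H+1}$. So there is $h\in[H]$ with
\[\Delta_{\pi^{[h]}}\le\vartheta_h,\qquad\Delta_{\pi^{[h+1]}}>\vartheta_{h+1}\ge8S\vartheta_h .\]
Let $j=i+2+(H+1-h)g\le i+W$, so that $\vartheta_h=\eps_{j+2}$. The increment in \eqref{eq:hybrid} exceeds $4S\vartheta_h=S\eps_j$. Hence $\pi$ uses a cell $x$ at step $h$ with $d^\pi(x)\gap(x)>\eps_j$.

Suppose no cell is deleted in phases $i,\dots,j-1$. Then $\pi^{[h]}\sqsubset\cB_j$, and $(\mathrm I'_j)$ gives $\pi^{[h]}\in\Pi'_j$. Any policy that agrees with $\pi^{[h]}$ before step $h$ and uses $x$ visits $x$ with probability $d^\pi(x)$. Its gap exceeds $\eps_j$, so it is not in $\Pi_j$. Thus $x$ is deleted in phase $j$.
\end{proof}

We now run the induction. Statement $(\mathrm I_1)$ is trivial. Assume $(\mathrm I_j)$ for $j\le m$ and $(\mathrm I'_j)$ for $j<m$. At most $n$ phases delete a cell. By Lemma~\ref{lem:progress}, at most $n(W+1)$ phases $i<m-W$ are critical. So at most $(n+1)(W+1)=J$ of the phases $1,\dots,m$ are critical. Lemma~\ref{lem:phase} gives $(\mathrm I'_m)$, and Lemma~\ref{lem:safe} gives $(\mathrm I_{m+1})$.

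Every policy played in phase $m$ lies in $\Pi_m$ and is therefore $\eps_m$-optimal. Since $J$ is polynomial in $n$, we have $\iota=O(\log(n/\delta))$. The theorem follows from Lemma~\ref{lem:time} with
\[a_m=C\big(nH^2\log(n/\delta)+H^2\log m\big),\qquad b_m=CS^3AH^3\big(\log(n/\delta)+m\big)^2.\]
\qed

\subsection{Construction of the nice event}\label{app:event}

Consider one call of Algorithm~\ref{alg:eval}. Attach to each cell an i.i.d.\ sequence of next states, revealed one per visit. Let $\hat P_{x,k}$ be the empirical law of the first $k$ of them. A cell is visited at most once per episode, so only $1\le k\le2T$ matters. For $x$ at step $h$, let $\sigma_x^2=\mathrm{Var}_{P_x}(V^\star_{h+1})$.

In the first stage, let $\pi_i$ be the policy of episode $i$. Let $f_i$ be the function $f$ formed from the counts before that episode, and let $Y_i$ be its value on the observed trajectory. With probability at least $1-\beta$, the following four statements all hold.

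\begin{enumerate}
\item[(E1)] \emph{For all $x$ and $k$, $\KL(\hat P_{x,k}\|P_x)\le\Lambda/(4k)$.}

The method of types \cite[Theorem 11.2.1]{ct} gives $\Pr(k\,\KL>u)\le(k+1)^Se^{-u}$. So the failure probability is at most $n(2T+1)^{S+1}e^{-(S+1)\bar\iota}\le\beta/16$.

\item[(E2)] \emph{For all $x$ and $k$,}
\[|(\hat P_{x,k}-P_x)V^\star_{h+1}|\le C\sigma_x\sqrt{\frac{\iota+\log(2T/k)}k}+\frac{CH\bar\iota}k .\]
Apply the maximal form of Bernstein's inequality on each block $2^{-j}T<k\le2^{1-j}T$, $j\ge0$, with failure probability $2^{1-j}e^{-\iota}$. The total is at most $4ne^{-\iota}=\beta/4$.

\item[(E3)] $\sum_{i\le T}\E_{\pi_i}f_i\le2\sum_{i\le T}Y_i+2\iota$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_i(\frac12\E_{\pi_i}f_i-Y_i)$ is a supermartingale. The failure probability is at most $e^{-\iota}\le\beta/16$.

\item[(E4)] \emph{Every cell with $\nu_x\ge\rho$ and $\sum_\pi\lambda(\pi)d^\pi(x)\ge\nu_x/4$ is visited at least $T\nu_x/8$ times.}

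Given the first stage, the number of visits in the second stage is binomial. By the Chernoff bound, the failure probability is at most $ne^{-T\rho/32}=\beta/16$.
\end{enumerate}
We assume (E1)--(E4) from now on.

\subsection{Supporting lemmas}

Let $\mathsf D(p,q)=\sum(\sqrt p-\sqrt q)^2$, so that $\mathsf D\le\KL$. For $0\le\psi\le B$, the triangle inequality in $\ell_2$ gives
\begin{equation}\label{eq:hell}
\big|\sqrt{\E_p\psi}-\sqrt{\E_q\psi}\big|\le\sqrt{B\,\mathsf D(p,q)} .
\end{equation}
Let $p^\pi$ and $\hat p^\pi$ be the trajectory laws of $\pi$ in the true and empirical models.

\begin{lemma}\label{lem:stop}
At every point of the call and for every $\pi$, we have $\frac14\hat\E_\pi f\le\E_\pi f\le\frac94\hat\E_\pi f$ and $\mathsf D(p^\pi,\hat p^\pi)\le6\,\E_\pi f$.
\end{lemma}
\begin{proof}
Cut a trajectory at the first cell where the running sum of $\Lambda/N_{x_h}$ reaches $1$, before the transition from that cell is drawn. The cut trajectory determines $f$. The cells whose transitions it contains have total $\Lambda/N_x$ at most $f$. By the chain rule and (E1), the divergence of the empirical cut law from the true one is at most $\hat\E_\pi f/4$. So \eqref{eq:hell} gives $|\sqrt{\E_\pi f}-\sqrt{\hat\E_\pi f}|\le\frac12\sqrt{\hat\E_\pi f}$, which is the first claim.

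Trajectories that are never cut contribute at most $\hat\E_\pi f/4$ to $\mathsf D(p^\pi,\hat p^\pi)$. The others have $f=1$, and contribute at most their total mass under the two laws. Hence $\mathsf D\le\hat\E_\pi f/4+\hat\E_\pi f+\E_\pi f\le6\,\E_\pi f$.
\end{proof}

\begin{lemma}\label{lem:zeta}
At the end of either stage, $\mathsf D(p^\pi,\hat p^\pi)\le\zeta$ for all $\pi\in\Pi$.
\end{lemma}
\begin{proof}
Counts only increase, so at these times $f\le f_i$ for all $i\le T$. By Lemma~\ref{lem:stop} and the choice of $\pi_i$,
\[\E_\pi f\le\E_\pi f_i\le\tfrac94\hat\E_{\pi_i}f_i\le9\,\E_{\pi_i}f_i,\]
where the empirical model is the one before episode $i$. Moreover,
\[\sum_{i\le T}Y_i\le n\sum_{k=0}^{T-1}\min\{1,\Lambda/k\}\le n(1+\Lambda\bar\iota).\]
Summing over $i$ and using (E3) gives $T\,\E_\pi f\le18(n+n\Lambda\bar\iota+\iota)\le36n\Lambda\bar\iota$. Now apply the second claim of Lemma~\ref{lem:stop}.
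\end{proof}

\begin{lemma}\label{lem:xi}
Let $\xi_x=(\hat P_x-P_x)V^\star_{h+1}$ in the final model. For all $\pi\in\Pi$,
\[\sum_xd^\pi(x)|\xi_x|\le C\big(H\sqrt{n\iota/T}+SH^2\zeta\big).\]
\end{lemma}
\begin{proof}
We first collect three facts.

First, apply \eqref{eq:hell} to the indicator of visiting $x$, at the end of the first stage. It gives $|\sqrt{d^\pi(x)}-\sqrt{\hat d^\pi(x)}|\le\sqrt\zeta$. So $d^\pi(x)\le9\zeta$ if $\ud^\pi(x)=0$, and otherwise $\frac14\ud^\pi(x)\le d^\pi(x)\le\frac94\ud^\pi(x)$. In particular, (E4) applies to every cell with $\nu_x\ge\rho$.

Second, the first-order optimality condition for $\lambda$ gives
\begin{equation}\label{eq:cover}
\sum_x\frac{\ud^\pi(x)}{\nu_x+\rho}\le\sum_x\frac{\nu_x}{\nu_x+\rho}\le n .
\end{equation}

Third, $0\le P_{x_h}V^\star_{h+1}\le V^\star_h(s_h)\le H$. Shifting the index and then telescoping gives
\begin{equation}\label{eq:var}
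\sum_xd^\pi(x)\sigma_x^2\le\E_\pi\sum_h\big[V_h^\star(s_h)^2-(P_{x_h}V^\star_{h+1})^2\big]\le2H\,\E_\pi\sum_h\big[V_h^\star(s_h)-P_{x_h}V^\star_{h+1}\big]\le2H^2 .
\end{equation}

Now split the cells, noting that $|\xi_x|\le H$ always. The policy uses $SH$ cells, so those with $\ud^\pi(x)=0$ contribute at most $9SH^2\zeta$. By \eqref{eq:cover}, those with $\ud^\pi(x)>0$ and $\nu_x<\rho$ contribute at most $5n\rho H$. On the remaining cells, \eqref{eq:cover} gives $\sum d^\pi(x)/\nu_x\le5n$. The bound in (E2) decreases in $k$, so on these cells (E4) gives
\[|\xi_x|\le C\sigma_x\sqrt{\frac{\iota+\log(16/\nu_x)}{T\nu_x}}+\frac{CH\bar\iota}{T\nu_x}.\]
The second term contributes at most $CnH\bar\iota/T$. For the first term there are two cases.
\begin{itemize}
\item If $\nu_x\ge1/n$, then $\log(16/\nu_x)\le\iota$. By the Cauchy--Schwarz inequality and \eqref{eq:var}, these cells contribute at most $C\sqrt{2\iota/T}\sqrt{2H^2}\sqrt{5n}$.
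\item If $\nu_x<1/n$, then $\nu_x(\iota+\log(16/\nu_x))\le2\iota/n$, since the left side increases in $\nu_x$. These cells contribute at most $CH\sqrt{2\iota/(nT)}\sum d^\pi(x)/\nu_x\le CH\sqrt{n\iota/T}$.
\end{itemize}
Finally, $n\rho H$ and $nH\bar\iota/T$ are both $O(SH^2\zeta)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:eval}}\label{app:prop}

For $x=(h,s,a)$, the Bellman equation gives $r_h(s,a)=V_h^\star(s)-\hat P_xV^\star_{h+1}-\gap(x)+\xi_x$. Let $\Gamma=\sum_h\gap(x_h)\in[0,H^2]$, so that $\E_\pi\Gamma=\Delta_\pi\le\eps$. Summing the identity along a trajectory of the final empirical model gives
\[\hat V^\pi-V^\pi=\big(\E_\pi\Gamma-\hat\E_\pi\Gamma\big)+\hat\E_\pi\sum_h\xi_{x_h}.\]
By Lemma~\ref{lem:zeta} and \eqref{eq:hell} with $B=H^2$,
\[
|\E_\pi\Gamma-\hat\E_\pi\Gamma|\le2H\sqrt{\zeta\eps}+H^2\zeta,\qquad
\hat\E_\pi\sum_h|\xi_{x_h}|\le2\sum_xd^\pi(x)|\xi_x|+2H^2\zeta .
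\]
With Lemma~\ref{lem:xi}, we obtain for all $\pi\in\Pi$
\[|\hat V^\pi-V^\pi|\le C\big(H\sqrt{n\iota/T}+SH^2\zeta+\sqrt{H^2\zeta\eps}\big).\]
The choice of $T$ gives $H\sqrt{n\iota/T}\le\eps/\sqrt{C_0}$ and $\bar\iota\le C(\iota+\log(H/\eps)+\log C_0)$. Hence
\[SH^2\zeta\le CS^3AH^3\bar\iota^2/T\le C\eps\log^2(C_0)/C_0 .\]
None of the constants $C$ here depends on $C_0$. So the error is at most $\eps/16$ once $C_0$ is large enough. \qed

\end{document}
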